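\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fnorm}[1]{\lVert#1\rVert_F}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Us}{U^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\Zs}{Z^\star}
\newcommand{\Ms}{M^\star}
\newcommand{\Ws}{W^\star}

\begin{document}

\title{A Short Proof for Non-Convex Matrix Completion\\ Against a Semi-Random Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Cheng and Ge (2018) showed that non-convex matrix completion can be protected from an adversary who reveals extra entries: after the observations are reweighted in nearly-linear time, every local minimum of the standard objective is close to the ground truth. Their weights come from a barrier method that calls a packing SDP solver and a Laplacian solver.

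We give a short proof of this theorem that uses none of these tools. Our weights are an average of greedy matchings, and we control all local minima with one inequality along one line. The only results we quote are the matrix H\"older and Bernstein inequalities and the Johnson--Lindenstrauss lemma. The proof also gives a lower sampling rate and a faster pre-processing step.
\end{abstract}

\section{Introduction}

Local search on a non-convex objective is a common way to fit a low-rank model. For matrix completion its success is well understood when the entries are sampled uniformly: a suitably regularized objective then has no bad local minima \citep{GeLM16,GeJZ17}.

\citet{ChengG18} asked what happens in a \emph{semi-random} model. Each entry of an unknown rank-$r$ matrix $\Ms\in\R^{n_1\times n_2}$ is first revealed independently with probability $p$. An adversary, who sees $\Ms$ and the revealed set, then reveals any further entries it likes. We receive the resulting set $\Omega$ of $m$ entries and are not told which were random. Cheng and Ge showed that the extra entries can create bad local minima, and that a fast reweighting of $\Omega$ removes them. This paper gives a simpler proof of the second result, which is their main theorem.

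\subsection{Non-Convex Matrix Completion}

Given nonnegative weights $W$ supported on $\Omega$, the objective of \citet{GeJZ17} and \citet{ChengG18} is the following function of $U\in\R^{n_1\times r}$ and $V\in\R^{n_2\times r}$:
\begin{equation}
\label{eqn:obj}
f(U,V)=2\sum_{i,j}W_{i,j}\,(UV^\top-\Ms)_{i,j}^2+\frac12\fnorm{U^\top U-V^\top V}^2+Q(U,V).
\end{equation}
The regularizer $Q$ penalizes long rows (see Section~\ref{sec:matprelim}). If every entry were observed, we would take $W$ to be the all ones matrix $J$. So there are two tasks: to find weights on $\Omega$ that are spectrally close to $J$, and to show that such weights leave no bad local minima.

\subsection{Our Results}

Let $n_1\le n_2$ and $n=n_1+n_2$. Let $\mu$ and $\kappa$ be the incoherence and the condition number of $\Ms$.

\begin{theorem}[Main]
\label{thm:main}
There is a constant $C_0$ with the following property. Let $0<\eps<1$, and suppose that in the semi-random model
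\[
p\ \ge\ C_0\left(\frac{\mu^4r^4}{\eps^2}+\mu^2r^2\kappa^2\right)\frac{\log n}{n_1}.
\]
Then with probability at least $1-3n^{-4}$, Algorithm~\ref{alg:greedy} takes time $\widetilde O(m\cdot\mathrm{poly}(\mu,r,\kappa,\eps^{-1}))$ and produces weights for which every local minimum of Objective~\eqref{eqn:obj} satisfies $\fnorm{UV^\top-\Ms}^2\le\eps\fnorm{\Ms}^2$.
\end{theorem}

Theorem~1.2 of \citet{ChengG18} reaches this conclusion, with their pre-processing algorithm, under the stronger assumption $p\ge C_0\mu^6r^6\kappa^6\log n/(n_1\eps^2)$. We simplify both halves of the proof.

For the pre-processing (Section~\ref{sec:bss}), observe that nonnegative weights with bounded degrees have a bounded Laplacian. Hence a matching problem can take the place of the packing SDP in each iteration. The greedy algorithm solves that problem up to a factor of two, and \emph{twice} the greedy solution is therefore as good as the hidden random graph. The doubling costs a constant factor in the number of iterations and does not limit the accuracy. Our potential is a polynomial, so there are no barriers, inverses or matrix exponentials to approximate. Accuracy $O(\beta)$ takes time $\widetilde O(m/\beta^4)$, compared with $\widetilde O(m/\beta^7)$ in \citep{ChengG18}.

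For the local minima (Section~\ref{sec:matcomp}), the original proof first bounds the row norms of all critical points, and then combines these bounds with several lemmas from \citep{GeJZ17}. We need no such bounds. On the line from a local minimum to the ground truth, the error caused by $W\ne J$ is a quartic polynomial. Bounding its values bounds its derivatives, and the regularizer absorbs the part that comes from long rows.

Although we replace their algorithm, ours gives the same spectral guarantee for the complete bipartite graph, and Section~\ref{sec:matcomp} applies to the output of either. Their algorithm also handles arbitrary target Laplacians. The main theorem does not use that generality, and we do not reprove it.

\subsection{Related Work}

\paragraph{Matrix Completion.}
The idea of combining the first- and second-order conditions in the direction of the aligned ground truth is due to \citet{GeJZ17}. Our Lemma~\ref{lem:full} is a variant of their calculation and of a distance bound of \citet{TuBSSR16}. The spectral estimate~\eqref{eqn:spectral} is essentially due to \citet{ChenL19} and \citet{ChengG18}. Letting the regularizer absorb a quartic error is an idea from the analyses of uniform sampling by \citet{ChenL19} and \citet{ChenLM20}. We add the polynomial argument, and we give the first-order condition a large multiplier, which lets us keep the strong regularizer of \citep{ChengG18}.

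\paragraph{Graph Reweighting.}
The algorithm of \citet{ChengG18} builds on the barrier method \citep{BatsonSS12,LeeS17} and the packing SDP solver of \citet{AllenLO16}. The more general reweighting method of \citet{JambulapatiLMSST23} also calls a packing SDP solver. The closest algorithm to ours is that of \citet{YangCOM24}, who reweight a semi-random graph by matrix multiplicative weights, with a degree-constrained oracle that can be implemented greedily. They obtain a spectral gap within a constant factor of the degree bound. Theorem~\ref{thm:main} needs a two-sided approximation with small error, which is what the doubled greedy step provides.

The remaining ingredients are classical: building an expander from matchings \citep{KhandekarRV09}, the greedy bound \citep{Avis83}, scaling up an approximate oracle \citep{CarrV02}, approachability with a polynomial potential \citep{Blackwell56,CesaBianchiL06}, and sketching the gradient of a matrix potential \citep{AroraK16}.

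\paragraph{Semi-Random Model.}
Semi-random models go back to \citet{BlumS95}. \citet{KelnerLLST24} solve semi-random matrix completion to high accuracy in nearly-linear time, using flow algorithms to reweight adaptively. Theirs is a guarantee for a particular recovery algorithm, whereas Theorem~\ref{thm:main} concerns all local minima of one fixed objective.

\section{Preliminary}

\subsection{Notations and Standard Inequalities}

We write $A_i$ for the $i$-th row of $A$, $\norm{A}$ for its spectral norm, and $\inner{A,B}=\tr(A^\top B)$. The standard basis vectors are $\chi_i$, and $x_+=\max\{x,0\}$. Running times count arithmetic operations, and $\widetilde O$ hides polylogarithmic factors. For symmetric $A$ and even $q$, the Schatten norm is $\norm{A}_q=(\tr A^q)^{1/q}$. We quote three standard facts.

\paragraph{H\"older's inequality} \citep[Chapter IV]{Bhatia97}. Symmetric matrices $A_1,\dots,A_q$ satisfy $|\tr(A_1\cdots A_q)|\le\prod_i\norm{A_i}_q$.

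\paragraph{Bernstein's inequality} \citep[Theorem 1.4]{Tropp12}. Let $S_e$ be independent symmetric $n\times n$ random matrices with mean zero, $\norm{S_e}\le R$ and $\norm{\sum_e\mathbb{E}S_e^2}\le\nu$. Then
\[
\Pr\Bigl[\bigl\lVert\textstyle\sum_eS_e\bigr\rVert\ge\beta\Bigr]\le2n\exp\Bigl(-\dfrac{\beta^2/2}{\nu+R\beta/3}\Bigr).
\]

\paragraph{Johnson--Lindenstrauss lemma} \citep{Achlioptas03}. Let $\Gamma\in\R^{d\times n}$ have independent uniform $\pm1/\sqrt d$ entries, and let $0<\beta\le1/2$. For fixed $x,y\in\R^n$, with probability at least $1-4e^{-d\beta^2/8}$,
\[
|\inner{\Gamma x,\Gamma y}-\inner{x,y}|\le\beta\norm{x}\norm{y}.
\]
(This is the usual statement about squared lengths, applied to $x/\norm{x}\pm y/\norm{y}$.)

\subsection{Matrix Completion and Non-convex Formulation}
\label{sec:matprelim}

Let $\Ms=X\Sigma Y^\top$ be the SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and let $\kappa=\sigma_1/\sigma_r$. Incoherence means that $\norm{X_i}^2\le\mu r/n_1$ and $\norm{Y_j}^2\le\mu r/n_2$ for all $i,j$; in particular $\mu\ge1$. We use the regularizer of \citet[Theorem 4.4]{ChengG18}:\footnote{Their formula for $\lambda_2$ is printed with $n_1$. We read it as $n_2$, since their proof treats $U$ and $V$ symmetrically.}
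\begin{gather*}
Q(U,V)=\lambda_1\sum_{i=1}^{n_1}(\norm{U_i}-\alpha_1)_+^4+\lambda_2\sum_{j=1}^{n_2}(\norm{V_j}-\alpha_2)_+^4,\\
\alpha_\ell^2=\frac{C\mu r\sigma_1}{n_\ell},\qquad\lambda_\ell=\frac{C^2n_\ell}{\mu r\kappa}\qquad(\ell=1,2).
\end{gather*}
Here $C\ge4$ is any fixed constant. The constants $C_0$ and $C_1$ in our theorems depend only on $C$.

For any orthogonal $r\times r$ matrix $R$, the factors $\Us=X\Sigma^{1/2}R$ and $\Vs=Y\Sigma^{1/2}R$ satisfy
\begin{equation}
\label{eqn:factors}
\Us(\Vs)^\top=\Ms,\quad(\Us)^\top\Us=(\Vs)^\top\Vs\succeq\sigma_rI,\quad\norm{\Us_i}\le\frac{\alpha_1}2,\quad\norm{\Vs_j}\le\frac{\alpha_2}2.
\end{equation}

\subsection{Graph Laplacians}

For an entry $e=(i,j)$ and a matrix $B\in\R^{n_1\times n_2}$, define
\[
v_e=\begin{pmatrix}\chi_i/\sqrt{n_2}\\-\chi_j/\sqrt{n_1}\end{pmatrix}\in\R^n,\qquad L(B)=\sum_eB_e\,v_ev_e^\top.
\]
This is the Laplacian of the bipartite graph with weights $B$, normalized by the degrees of the complete bipartite graph. Its off-diagonal block is $-B/\sqrt{n_1n_2}$. Its diagonal entries are the row sums of $B$ divided by $n_2$ and the column sums divided by $n_1$. We call these the \emph{loads} of $B$; every load of $J$ is $1$. From $(x-y)^2\le2x^2+2y^2$ we get
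\begin{equation}
\label{eqn:loads}
0\preceq L(B)\preceq2\gamma I\qquad\text{if $B$ is nonnegative with all loads at most $\gamma$.}
\end{equation}

\begin{definition}
A nonnegative matrix $W$ is \emph{$\beta$-good} if $\norm{L(W-J)}\le\beta$.
\end{definition}

Reading off the diagonal and the off-diagonal block, we see that a $\beta$-good $W$ has all loads in $[1-\beta,1+\beta]$ and satisfies $\norm{W-J}\le\beta\sqrt{n_1n_2}$.\footnote{Up to a factor of two, goodness is the spectral similarity used in \citep{ChengG18}. The nonzero eigenvalues of $L(J)$ lie in $\{1,2\}$, and its kernel is orthogonal to every $v_e$. So $\beta$-goodness implies $(1-\beta)L(J)\preceq L(W)\preceq(1+\beta)L(J)$, which in turn implies $2\beta$-goodness.}

\section{Pre-Processing: Reweighting by Greedy Matchings}
\label{sec:bss}

This section shows that good weights can be found quickly whenever they exist.

\begin{theorem}[Pre-processing]
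\label{thm:pre}
Let $0<\beta\le1/2$, and suppose that some unknown $\beta$-good matrix $\Ws$ is supported on $\Omega$. Then Algorithm~\ref{alg:greedy} runs in time $\widetilde O(m/\beta^4)$, and with probability at least $1-n^{-4}$ it returns a $100\beta$-good matrix supported on $\Omega$.
\end{theorem}

The algorithm averages fractional matchings $B_1,\dots,B_T$. We track the accumulated error $A_t=\sum_{s\le t}L(J-B_s)$ through the potential $\tr A_t^q$. To first order, weight placed on $e$ lowers the potential in proportion to $v_e^\top A_t^{q-1}v_e$. Each iteration estimates these scores by a random projection and then fills the entries greedily.

\begin{algorithm}[ht]
\caption{Reweighting by greedy matchings.}
\label{alg:greedy}
\SetKwInOut{Input}{Input}
\Input{The observed set $\Omega$ and $0<\beta\le1/2$.}
$k=\lceil\log_2n\rceil$, \ $q=2k$, \ $T=\lceil q/\beta^2\rceil$, \ $d=\lceil8\beta^{-2}\ln(n^6T)\rceil$, \ $A_0=0$\;
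\For{$t=1,\dots,T$}{
Draw a fresh $\Gamma\in\R^{d\times n}$ with independent uniform $\pm1/\sqrt d$ entries\;
Give each $e\in\Omega$ the score $c_e=\inner{\Gamma A_{t-1}^kv_e,\ \Gamma A_{t-1}^{k-1}v_e}$\;
Start from $B_t=0$. Visit the entries of positive score in decreasing order of score, and raise each one until its row or its column has load $4$\;
$A_t=A_{t-1}+L(J-B_t)$\;
}
\Return{$W=(B_1+\dots+B_T)/T$}\;
\end{algorithm}

We use two lemmas about a single iteration, in which we write $A=A_{t-1}$ and $B=B_t$. The first explains the capacity $4$: it is at least twice every load of $\Ws$.

\begin{lemma}
\label{lem:greedy}
For any scores, $\sum_ec_eB_e\ge\sum_ec_e\Ws_e$.
\end{lemma}

\begin{proof}
Fix $\tau>0$, and pause the greedy pass just after it has visited $\Omega_\tau=\{e\in\Omega:c_e>\tau\}$. Call a row or column \emph{full} if its load is now $4$. The full rows and columns cover $\Omega_\tau$. On each of them $\Ws$ has at most half as much weight as the current $B$, and each entry lies in at most two of them. Hence $\sum_{e\in\Omega_\tau}\Ws_e\le\sum_{e\in\Omega_\tau}B_e$. Integrating over $\tau>0$ gives $\sum_e(c_e)_+\Ws_e\le\sum_ec_eB_e$.
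\end{proof}

The second lemma says that the potential barely increases to first order. It follows from Lemma~\ref{lem:greedy} and the Cauchy--Schwarz inequality; the calculation is in Appendix~\ref{app:bss}.

\begin{lemma}
\label{lem:step}
Suppose that the scores are accurate, in the sense that
\begin{equation}
\label{eqn:accurate}
|c_e-v_e^\top A^{q-1}v_e|\le\beta\,\norm{A^kv_e}\,\norm{A^{k-1}v_e}\qquad\text{for all }e\in\Omega.
\end{equation}
Then $\inner{A^{q-1},L(J-B)}\le26\beta\norm{A}_q^{q-1}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
Each $\Gamma$ is independent of the current $A$. By the Johnson--Lindenstrauss lemma, \eqref{eqn:accurate} holds in all iterations except with probability $4mTe^{-d\beta^2/8}\le n^{-4}$, since $m\le n^2/4$. Assuming that it does, we show by induction that
\[
\norm{A_t}_q\le b_t:=64q/\beta+30\beta t.
\]
The case $t=0$ is clear. Let $A=A_{t-1}$, $b=b_{t-1}$ and $H=L(J-B_t)$. By~\eqref{eqn:loads} we have $\norm{H}\le8$, so $\norm{H}_q\le8n^{1/q}\le16$. Expand $\tr(A+H)^q$. Use Lemma~\ref{lem:step} on the $q$ terms with one factor $H$, and H\"older's inequality on the terms with more:
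\[
\tr(A+H)^q\le b^q+26\beta q\,b^{q-1}+\sum_{j=2}^q\binom qj16^jb^{q-j}.
\]
With $u=16q/b\le\beta/4$, the last sum is at most $b^q\sum_{j\ge2}u^j/j!\le b^qu^2\le4\beta q\,b^{q-1}$. Therefore $\tr A_t^q\le b^q+30\beta q\,b^{q-1}\le(b+30\beta)^q$, which completes the induction. At the end,
\[
\norm{L(J-W)}=\norm{A_T}/T\le b_T/T\le94\beta.
\]

For the running time, note that all loads of $\Ws$ are positive, so $m\ge n/2$. We store only $B_1+\dots+B_t$, which lets us multiply a vector by $A_t=tL(J)-L(B_1+\dots+B_t)$ in time $O(m)$. In each iteration, $\Gamma A^{k-1}$ and $\Gamma A^k$ take $dk$ such products. Each score then takes time $O(d)$ because $v_e$ has two nonzero entries, and the greedy pass takes time $O(m\log m)$. The total is $O(Tdkm)=\widetilde O(m/\beta^4)$.
\end{proof}

\subsection{From Random Entries to Good Weights}

The random entries supply the matrix $\Ws$, whatever the adversary adds.

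\begin{lemma}
\label{lem:random}
Let $0<\beta\le1/2$ and $p\ge50\ln n/(\beta^2n_1)$. Let $\Ws$ equal $1/p$ on the randomly revealed entries and $0$ elsewhere. Then $\Ws$ is $\beta$-good with probability at least $1-2n^{-4}$.
\end{lemma}

\begin{proof}
The matrix $L(\Ws-J)$ is the sum of the independent mean-zero matrices $S_e=(\Ws_e-1)v_ev_e^\top$. Since $\norm{v_e}^2\le2/n_1$, we have $\norm{S_e}\le\frac2{pn_1}$ and $\sum_e\mathbb{E}S_e^2\preceq\frac2{pn_1}L(J)\preceq\frac4{pn_1}I$. Bernstein's inequality bounds the failure probability by $2n\exp(-\beta^2pn_1/10)\le2n^{-4}$.
\end{proof}

\section{Application to Matrix Completion}
\label{sec:matcomp}

We turn to the local minima. The argument is deterministic, and it uses nothing about $W$ except its distance from $J$.

\begin{theorem}
\label{thm:landscape}
There is a constant $C_1\ge1$ such that if $\norm{W-J}\le\beta\sqrt{n_1n_2}$ and $\beta\le1/(C_1\mu r\kappa)$, then every local minimum of Objective~\eqref{eqn:obj} satisfies
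\[
\fnorm{UV^\top-\Ms}^2\le C_1\beta\mu^2r^2\sigma_1^2.
\]
\end{theorem}

Fix a local minimum and stack the factors as $Z=\binom UV$ and $\Zs=\binom{\Us}{\Vs}$. By the polar decomposition, we can choose the orthogonal matrix $R$ in~\eqref{eqn:factors} so that $Z^\top\Zs$ is symmetric and positive semidefinite. Put
\[
\Delta=Z-\Zs,\qquad E=ZZ^\top-\Zs(\Zs)^\top,\qquad K=300\,C^{3/2},
\]
and for a twice differentiable function $\phi$ define
\[
\DD\phi=\left[\frac{d^2}{ds^2}\phi(Z+s\Delta)-K\frac d{ds}\phi(Z+s\Delta)\right]_{s=0}.
\]
Because $Z$ is a local minimum, $\DD f\ge0$. Write $f=f_0+Q+g$, where
\[
f_0=2\fnorm{UV^\top-\Ms}^2+\frac12\fnorm{U^\top U-V^\top V}^2,\qquad g=2\sum_{i,j}(W_{i,j}-1)(UV^\top-\Ms)_{i,j}^2.
\]
We bound $\DD$ on each of the three parts. The first two bounds do not involve $W$. They are direct calculations, given in Appendix~\ref{app:matrix}.

\begin{lemma}
\label{lem:full}
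$\DD f_0\le-\fnorm{E}^2$, and $\sigma_r\fnorm{\Delta}^2\le\fnorm{E}^2$.
\end{lemma}

\begin{lemma}
\label{lem:reg}
$\DD Q\le\frac12\sigma_r\fnorm{\Delta}^2-K\,Q(Z)$.
\end{lemma}

\begin{lemma}
\label{lem:error}
There is a constant $C_1\ge1$ such that if $\norm{W-J}\le\beta\sqrt{n_1n_2}$, then
\[
|\DD g|\le C_1\beta\left(\mu^2r^2\sigma_1^2+\mu r\kappa\,Q(Z)\right).
\]
\end{lemma}

\begin{proof}
The function $s\mapsto g(Z+s\Delta)$ is a polynomial of degree at most four. All norms on the space of such polynomials are equivalent, so its first two derivatives at $0$ are bounded by an absolute constant times its maximum absolute value on $[-1,0]$. It suffices to bound this maximum.

Fix $s\in[-1,0]$. Then $Z+s\Delta=\binom{U'}{V'}$ is a convex combination of $Z$ and $\Zs$. Let $x_i=(U'_i,\Us_i)$ and $y_j=(V'_j,-\Vs_j)$, so that
\[
(U'V'^\top-\Ms)_{i,j}^2=\inner{x_i,y_j}^2=\inner{x_i\otimes x_i,\ y_j\otimes y_j}.
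\]
If $\hat X$ and $\hat Y$ have rows $x_i\otimes x_i$ and $y_j\otimes y_j$, then $g(U',V')=2\inner{\hat X,(W-J)\hat Y}$. Hence
\begin{equation}
\label{eqn:spectral}
|g(U',V')|\le2\beta\sqrt{n_1n_2}\,\fnorm{\hat X}\fnorm{\hat Y}\le\beta\Bigl(n_1\sum_i\norm{x_i}^4+n_2\sum_j\norm{y_j}^4\Bigr).
\end{equation}
Let $t_i=(\norm{U_i}-\alpha_1)_+$. The rows $U_i$ and $\Us_i$ have length at most $\alpha_1+t_i$, and so does $U'_i$. Thus $\norm{x_i}^4\le4(\alpha_1+t_i)^4\le32(\alpha_1^4+t_i^4)$, and likewise for $y_j$. Substituting the values of $\alpha_\ell$ and $\lambda_\ell$ gives
\[
|g(U',V')|\le32\beta\left(2C^2\mu^2r^2\sigma_1^2+C^{-2}\mu r\kappa\,Q(Z)\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
Adding the three lemmas,
\[
0\le\DD f\le-\tfrac12\fnorm{E}^2+C_1\beta\mu^2r^2\sigma_1^2-(K-C_1\beta\mu r\kappa)\,Q(Z).
\]
We may drop the last term because $C_1\beta\mu r\kappa\le1\le K$. The off-diagonal blocks of $E$ are $UV^\top-\Ms$ and its transpose, so $\fnorm{UV^\top-\Ms}^2\le\frac12\fnorm{E}^2\le C_1\beta\mu^2r^2\sigma_1^2$.
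\end{proof}

It remains to put the two halves together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:greedy} with
\[
\beta=\frac1{100C_1}\min\left\{\frac\eps{\mu^2r^2},\ \frac1{\mu r\kappa}\right\}.
\]
For large enough $C_0$, the assumption on $p$ implies that of Lemma~\ref{lem:random}. By that lemma and Theorem~\ref{thm:pre}, with probability at least $1-3n^{-4}$ the algorithm takes time $\widetilde O(m/\beta^4)$ and returns nonnegative weights on $\Omega$ with $\norm{W-J}\le100\beta\sqrt{n_1n_2}$. Theorem~\ref{thm:landscape}, applied with $100\beta$, shows that every local minimum has $\fnorm{UV^\top-\Ms}^2\le\eps\sigma_1^2\le\eps\fnorm{\Ms}^2$.
\end{proof}

\section{Conclusions}

Sorting and sparse matrix-vector products are enough to protect non-convex matrix completion from a semi-random adversary. As in \citep{ChengG18}, the recovery is approximate. In our proof the whole error comes from the term $\mu^2r^2\sigma_1^2$ in Lemma~\ref{lem:error}, which does not shrink as $Z$ approaches $\Zs$. Cheng and Ge asked whether pre-processing can make non-convex recovery exact, and the argument here does not answer that question.

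\appendix

\section{Omitted Proof from Section~\ref{sec:bss}}
\label{app:bss}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $N=\fnorm{A^k}\fnorm{A^{k-1}}$, and split $J-B$ into $J-\Ws$ and $\Ws-B$. Since $\Ws$ is $\beta$-good,
\[
\inner{A^{q-1},L(J-\Ws)}=\inner{A^k,\ L(J-\Ws)A^{k-1}}\le\beta N.
\]
By~\eqref{eqn:accurate},
\[
\inner{A^{q-1},L(\Ws-B)}\le\sum_ec_e(\Ws_e-B_e)+\beta\sum_e(\Ws_e+B_e)\norm{A^kv_e}\norm{A^{k-1}v_e}.
\]
The first sum is at most $0$ by Lemma~\ref{lem:greedy}. The loads of $\Ws+B$ are at most $6$, so~\eqref{eqn:loads} gives
\[
\sum_e(\Ws_e+B_e)\norm{A^jv_e}^2=\tr\bigl(A^jL(\Ws+B)A^j\bigr)\le12\fnorm{A^j}^2\qquad(j=k-1,\,k).
\]
By Cauchy--Schwarz, the second sum is therefore at most $12N$. Altogether $\inner{A^{q-1},L(J-B)}\le13\beta N$. Finally, $\fnorm{A^k}^2=\norm{A}_q^q$, and the power mean inequality gives $\fnorm{A^{k-1}}^2=\tr A^{q-2}\le n^{2/q}\norm{A}_q^{q-2}$. Hence $N\le n^{1/q}\norm{A}_q^{q-1}\le2\norm{A}_q^{q-1}$.
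\end{proof}

\section{Omitted Proofs from Section~\ref{sec:matcomp}}
\label{app:matrix}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
Let $P=Z+\Zs$, $F=\Delta\Delta^\top$ and $G=\Delta^\top\Delta$, so that $\fnorm{F}=\fnorm{G}$. Because $Z^\top\Zs$ is symmetric, so is $S=P^\top\Delta$. From $E=\frac12(P\Delta^\top+\Delta P^\top)$ we get
\[
\fnorm{E}^2=\tfrac12\inner{P^\top P,G}+\tfrac12\fnorm{S}^2,\qquad\inner{E,F}=\inner{S,G}.
\]
Because $Z^\top\Zs\succeq0$, we have $P^\top P\succeq(\Zs)^\top\Zs\succeq2\sigma_rI$, which proves $\fnorm{E}^2\ge\sigma_r\fnorm{\Delta}^2$. We also have $P^\top P=G+4Z^\top\Zs\succeq G$, so $\fnorm{E}^2\ge\frac12\fnorm{G}^2+\frac12\fnorm{S}^2$. It follows that
\begin{equation}
\label{eqn:EF}
\fnorm{F}^2\le2\fnorm{E}^2\qquad\text{and}\qquad|\inner{E,F}|\le\fnorm{E}^2.
\end{equation}

Next we compute $f_0$ along the line. Any two stacked pairs $Z=\binom UV$ and $Z'=\binom{U'}{V'}$ satisfy
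\[
\inner{ZZ^\top,Z'Z'^\top}=\fnorm{U^\top U'+V^\top V'}^2=\fnorm{U^\top U'-V^\top V'}^2+4\inner{UV^\top,U'V'^\top}.
\]
Applying this to $(Z,Z)$, $(Z,\Zs)$ and $(\Zs,\Zs)$ and using~\eqref{eqn:factors}, we obtain an identity valid for every $Z$:
\[
f_0(Z)=\tfrac12\fnorm{ZZ^\top-\Zs(\Zs)^\top}^2+\fnorm{U^\top\Us-V^\top\Vs}^2.
\]
At the point $Z+s\Delta=\Zs+(1+s)\Delta$ it reads
\[
f_0(Z+s\Delta)=(1+s)^2\left(\tfrac12\fnorm{E+sF}^2+h\right),\qquad h=\fnorm{U^\top\Us-V^\top\Vs}^2\ge0.
\]
Differentiating and using~\eqref{eqn:EF},
\[
\DD f_0=\fnorm{F}^2-3\fnorm{E}^2-(K-4)\bigl(\fnorm{E}^2+\inner{E,F}\bigr)-(2K-2)h\le-\fnorm{E}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
We argue row by row. Let $z$, $z^\star$ and $\delta=z-z^\star$ be corresponding rows of $Z$, $\Zs$ and $\Delta$, and let $\alpha,\lambda$ be the parameters of this row, so that $\lambda\alpha^2=C^3\sigma_r$. Put $\varphi(s)=(\norm{z+s\delta}-\alpha)_+^4$ and $t=(\norm{z}-\alpha)_+$. We must show that
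\begin{equation}
\label{eqn:row}
\lambda\bigl(\varphi''(0)-K\varphi'(0)+Kt^4\bigr)\le\tfrac12\sigma_r\norm{\delta}^2.
\end{equation}
If $t=0$, the left side vanishes. Otherwise $\norm{z^\star}\le\alpha/2\le\norm{z}/2$. Hence $\norm{\delta}\le\frac32\norm{z}$, and $a:=\inner{z,\delta}/\norm{z}\ge\norm{z}/2$. Since $t\le\norm{z}$ and $a^2\le\norm{\delta}^2$,
\[
\varphi'(0)=4t^3a\ge t^4+t^3\norm{z},\qquad\varphi''(0)=12t^2a^2+\frac{4t^3}{\norm{z}}\bigl(\norm{\delta}^2-a^2\bigr)\le12t^2\norm{\delta}^2.
\]
So the left side of~\eqref{eqn:row} is at most $\lambda t^2\bigl(12\norm{\delta}^2-Kt\norm{z}\bigr)$. If $Kt\ge27\norm{z}$, this is at most $0$. If not, then $Kt<27(\alpha+t)$, so $t\le54\alpha/K$. In that case $12\lambda t^2\le12\cdot54^2\,C^3\sigma_r/K^2\le\sigma_r/2$ by the choice of $K$, and~\eqref{eqn:row} holds again.
\end{proof}

\end{document}
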